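\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\centerline{{\LARGE Reaction--diffusion networks with equal diffusivities}}
\medskip
\centerline{{\LARGE that approximate arbitrary spatiotemporal dynamics}}
\bigskip\bigskip

\noindent
{\bf Keywords}: Reaction--Diffusion Systems; \; Pattern Formation; \;
Neural Chemical Reaction Networks
\bigskip

\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\bf Abstract}:
Spatial order in chemistry and biology is often attributed to reaction and diffusion.
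We determine which evolutions of concentration patterns these two processes can produce.
The medium is the line, the plane, space, or any bounded planar or three-dimensional vessel
with an analytic wall. We prove that an evolution can be approximated by reaction--diffusion
systems, uniformly over a compact family of initial patterns, if and only if it is continuous,
respects the symmetries of the medium, and keeps uniform patterns uniform.
The approximation can always be achieved by a bimolecular mass-action network in which
\emph{all species have the same diffusion coefficient} and the auxiliary species need no
spatial preparation. Thus Turing systems, the wave equation and even diffusion run backward
can be imitated without differential diffusion, and dissipative evolutions can be followed
indefinitely. In a vessel without symmetry, such a network can grow any prescribed picture
from noise and then maintain it. The result depends on the dimension of physical space:
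it is false in dimension six and higher.

\section{Introduction}
Turing proposed that chemicals which react and diffuse can generate biological
form~\cite{turing}. Molecular programming has since made this a question of design.
Bimolecular reactions can be compiled into DNA~\cite{ssw}, and synthetic DNA networks have been
made to form patterns~\cite{zadorin}. The designer has great freedom over the reactions, but
much less over diffusion, since molecules of similar size diffuse at similar rates.
Turing's instability, however, requires unequal diffusion coefficients.
Patterns with equal coefficients are known in particular models~\cite{vastano}.

For a well-mixed solution, the reach of chemistry is understood.
Dack, Qureshi, Ouldridge and Plesa~\cite{dack} introduced
\emph{recurrent neural chemical reaction networks} (RNCRNs), in which fast chemical
perceptrons~\cite{anderson} steer slower species, and proved that these networks approximate
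any well-behaved ordinary differential equation. Without stirring, the problem changes.
The state is now a function of position, and the desired change at one point may depend on the
shape of that function elsewhere. Reactions see only the concentrations at a single point.
Everything else has to arrive by diffusion, which averages over all directions.

Several classes of spatial dynamics have been reproduced by reaction and diffusion.
These include cross-diffusion~\cite{iida}, semilinear waves~\cite{nywave}, and equations with
a radial convolution term, first on the line~\cite{nty} and then in up to three
dimensions~\cite{ishii}. Each of these constructions treats one form of equation and relies on
unequal diffusion coefficients. Networks of neural type can imitate the kinetics of a given
reaction--diffusion system while keeping its diffusion coefficients~\cite{genieys}.
Cellular automata can be emulated in a medium that has been patterned
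beforehand~\cite{scalise}. Recently, a system with equal diffusion coefficients was shown to
simulate Turing machines~\cite{cotler}; there the computation is carried by the spatially
uniform state, and diffusion serves to erase patterns. A related question arises in machine
learning. Diffusion followed by pointwise maps can represent radial
convolutions~\cite{sharp}, and universal approximation of maps that commute with the rigid
motions of the plane has been proved for networks with directional channels~\cite{yarotsky}.
A concentration has no direction.

In this paper, we characterize the spatiotemporal dynamics that reaction--diffusion systems can
approximate. Three evident conditions are necessary. We prove that they are sufficient in up to
three dimensions, and that it is enough to let all species of an RNCRN diffuse at the same rate.
The main step is geometric. We show that alternating diffusion with pointwise reactions reveals,
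at any one point, the entire initial pattern and the position of that point within it, up to a
symmetry of the medium. In six dimensions this is no longer true.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} describes the networks
and the results, Section~\ref{sec:examples} applies them, and Section~\ref{sec:discussion}
discusses their limits. The universal approximation theorem is stated and proved in
Appendix~\ref{app:universal}, using the geometric theorem of Appendix~\ref{app:separation}.
Appendix~\ref{app:forever} treats unbounded time, and Appendix~\ref{app:six} gives the
counterexample in six dimensions.

\section{Background theory}\label{sec:background}
We first recall what is needed about reaction and diffusion, and then define the dynamics to be
approximated.

\subsection{Reaction--diffusion systems}
\textbf{Media and patterns}.
A \emph{vessel} is a bounded connected open subset of $\R^2$ or $\R^3$ with real-analytic
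boundary, called its wall. It need not be convex, and it may have holes.
The \emph{medium} $\Omega$ is a vessel or $\R^d$. We write $\G$ for the group of Euclidean
isometries, reflections included, that map $\Omega$ onto itself.
A \emph{pattern} is a bounded uniformly continuous function $u:\overline\Omega\to\R^N$.
It is \emph{uniform} if it is constant. The norm $\|u\|$ is the supremum over all points and
components.

\textbf{Equations}. A \emph{reaction--diffusion system} has the form
\begin{align}
\partial_t z_i = D_i\Delta z_i + R_i(z_1,\ldots,z_n), \qquad i=1,\ldots,n,
\label{eq:RD}
\end{align}
with $D_i\ge0$ and locally Lipschitz kinetics $R$. In a vessel, the diffusing species satisfy
the no-flux condition $\partial_\nu z_i=0$ on the wall. The kinetics depend on neither position
nor time. Solutions are understood in the mild sense, with values in the space of patterns.
The first $N$ species are \emph{executive}, and we write $x=(z_1,\ldots,z_N)$.
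The others are \emph{auxiliary}.

\textbf{Diffusion}. Let $P_t=e^{t\Delta}$ be the heat semigroup of $\Omega$.
We use the comparison principle and the following standard facts.
\begin{enumerate}
\item[(H1)] $P_t$ has a strictly positive probability kernel, commutes with $\G$, and is
continuous under bounded locally uniform convergence. As $t\to0$, $\|P_tf-f\|\to0$ uniformly over
any bounded, uniformly equicontinuous set of functions $f$. For $t\le1$, we have
$\|\nabla P_tf\|\le Ct^{-1/2}\|f\|$.
\item[(H2)] For bounded $f$, the function $P_tf(p)$ is smooth on
$(0,\infty)\times\overline\Omega$, and each of its derivatives is bounded when $t$ is confined to
a compact interval. It is real-analytic in $t$, and in $p\in\overline\Omega$.
On a wall, $\partial_\nu\Delta^jP_tf=0$ for all $j\ge0$.
\item[(H3)] If $f(t,p)$ is smooth, and bounded together with its derivatives, then
$P_\tau f(t-\tau)=f(t)+\tau(\Delta-\partial_t)f(t)+o(\tau)$ as $\tau\to0$, in
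$C^\infty$ on compact subsets of the open set $\Omega$.
\end{enumerate}
To see analyticity up to the wall, expand $P_tf=\sum c_ke^{-\lambda_kt}\varphi_k$ in
eigenfunctions. The function $\sum c_ke^{-\lambda_kt}\cosh(\sqrt{\lambda_k}\,s)\varphi_k(p)$ is
harmonic in $(p,s)$ and satisfies the no-flux condition, so elliptic boundary
analyticity applies~\cite[Chapter~6]{morrey}.

Two consequences will be used repeatedly. First, $P_s$ is injective on patterns: if $P_sf=0$,
then $P_tf=0$ for $t\ge s$, hence for all $t>0$, and so $f=0$.
Second, suppose that $z$ and $\partial_tz-\Delta z$ are bounded by $C$. Then
$\|z(t+h)-P_hz(t)\|\le Ch$. By (H1), on $t\ge\delta>0$ the function $z$ has a modulus of
continuity in $(t,p)$ that depends only on $C$, $\delta$ and $\Omega$.

\subsection{Target dynamics}
A \emph{family} $\K$ is a nonempty set of patterns that is bounded, uniformly equicontinuous,
closed under locally uniform convergence, and invariant under $u\mapsto u\circ g$ for $g\in\G$.
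It is compact in the topology of locally uniform convergence, which we always use on it.
For example, the patterns with values in a given closed box and with a given Lipschitz bound
form a family.

A \emph{target} on $\K$ assigns to each $u\in\K$ and $t\in[0,T]$ a pattern $\Phi_t[u]$, with
$\Phi_0[u]=u$. We assume that all values lie in $I^N$ for some interval $I=[a,b]$ with $0<a<b$.
The target may be the solution map of a partial differential or nonlocal equation, but it need
not come from any equation. We call it \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(C1)] \emph{Continuity}: $\Phi_t[u](p)$ is continuous on
$[0,T]\times\K\times\overline\Omega$.
\item[(C2)] \emph{Symmetry}: $\Phi_t[u\circ g]=\Phi_t[u]\circ g$ for all $g\in\G$.
\item[(C3)] \emph{Uniformity}: if $u$ is uniform, then so is $\Phi_t[u]$.
\end{enumerate}
In $\R^d$, (C3) follows from (C2). For an admissible target, the functions
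$(t,p)\mapsto\Phi_t[u](p)$, $u\in\K$, are uniformly equicontinuous.
This follows from compactness, after translating $p$ to the origin if $\Omega=\R^d$.

\section{Diffusive recurrent neural chemical reaction networks}\label{sec:main}
We take the RNCRN of~\cite{dack} and give all of its species one common diffusion coefficient.
By the choice of the unit of length, this coefficient is $1$. The equations are
\begin{align}
\partial_t z_i &= \Delta z_i+z_i\sum_{j=1}^M\alpha_{i,j}y_j, && i=1,\ldots,n,\nonumber\\
\partial_t y_j &= \Delta y_j+\frac1\mu\Big[1+\Big(\theta_j+\sum_{i=1}^n\omega_{j,i}z_i\Big)y_j-y_j^2\Big],
&& j=1,\ldots,M,
\label{eq:RNCRN}
\end{align}
with real weights $\alpha,\omega,\theta$ and with $\mu>0$.
We call~\eqref{eq:RNCRN} a \emph{diffusive RNCRN}.
Every reaction term is the mass-action rate of a reaction with at most two reactants.
For instance, $\alpha_{i,j}z_iy_j$ comes from $Z_i+Y_j\to2Z_i+Y_j$ or from $Z_i+Y_j\to Y_j$,
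according to its sign. The species $Y_j$ are the \emph{perceptrons}, and the species $Z_i$ are
\emph{slow}. Besides the $N$ executive species, the slow species include \emph{registers}
and a \emph{clock}.

\textbf{Main result: Universal approximation}.
Let $\Omega$ be a vessel, or $\R^d$ with $d\le3$. For every admissible target and every
$\varepsilon>0$, there is a diffusive RNCRN whose executive species, started from $x(0)=u$,
satisfy
\begin{align}
\|x(t)-\Phi_t[u]\|\le\varepsilon\qquad\text{for all } t\in[0,T] \text{ and all } u\in\K .
\label{eq:goal}
\end{align}
The auxiliary species may start from any patterns in a range fixed beforehand.
Conversely, every target that can be approximated by systems of the form~\eqref{eq:RD}, with
initially uniform auxiliary species, is admissible. The precise statement is
Theorem~\ref{thm:main}. Its proof has a static part and a dynamical part.

\textbf{Static approximation}.
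When species diffuse at different rates, one can measure the Laplacian of a pattern by comparing
two copies of it. With equal rates, the copies remain identical, and linear kinetics yield only
linear combinations of the components of $P_tu$. What remains is that diffusion does not commute
with multiplication:
\begin{align*}
P_\tau(f^2)-(P_\tau f)^2=2\tau|\nabla f|^2+o(\tau).
\end{align*}

To exploit this, we define signals and features by a joint recursion.
The maps $t\mapsto P_tu_i$, $i=1,\ldots,N$, are \emph{signals} with start time $0$.
A \emph{feature of age} $s>0$ is a real polynomial in the values at time $s$ of finitely many
signals that started before $s$. If $f$ is a feature of age $s$, then $t\mapsto P_{t-s}f$ is a
signal with start time $s$. The features of age $s$ form an algebra $\A_s$, and each
$f\in\A_s$ assigns a function $f[u]$ on $\overline\Omega$ to every pattern $u$.
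Only quantities of the same age are ever combined, because no species can be kept from diffusing.

Theorem~\ref{thm:separation} shows that the numbers $f[u](p)$, $f\in\A_s$, determine $u$ and $p$
up to a common symmetry, unless $u$ is uniform. By the Stone--Weierstrass theorem, features of age
$t$ then approximate $\Phi_t$.

\textbf{Dynamical approximation}.
Each signal is stored in a register. Until the start time of the signal, fast reactions hold the
register at the required polynomial in other registers. The reactions then stop, and diffusion
does the rest. The executive species follow a readout of the registers, and the clock controls the
switching. Finally, perceptrons turn these kinetics into bimolecular reactions, as in~\cite{dack}.

\textbf{Unbounded time}.
Suppose that $\Phi_T$ maps a neighborhood of $\K$ into $\K$, as is typical of dissipative
equations. With a periodic clock, the network can read its own executive pattern afresh in every
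cycle. It then follows the target forever, with an error of at most $\varepsilon$ per cycle
(Theorem~\ref{thm:forever}).

\textbf{The role of dimension}.
In $\R^6$ there are two patterns, not related by any isometry fixing the origin, for which every
reaction--diffusion system gives the same concentrations at the origin at all times.
Some admissible targets therefore cannot be approximated (Theorem~\ref{thm:six}).

\section{Examples}\label{sec:examples}
We now apply the results to three kinds of spatial behavior.
Statements about $\R^d$ also cover rectangular boxes with periodic or no-flux boundary
conditions, since solutions in such boxes extend to $\R^d$ by repetition or reflection.

\subsection{Turing patterns}
Consider any system~\eqref{eq:RD} with $N$ species whose solutions from $\K$ stay in a compact
subset of the positive orthant up to time $T$. Its diffusion coefficients may differ widely, and
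some may vanish. Its solution map trivially satisfies condition (iii) of Theorem~\ref{thm:main}.
It is therefore approximated by a bimolecular network with equal diffusion coefficients.

Suppose, in addition, that all $D_i>0$ and that the kinetics point strictly inward on the faces of
a box in the positive orthant. By comparison and (H1), $\Phi_T$ maps all patterns with values in
this box to patterns with values in a smaller box and with a common Lipschitz bound.
Theorem~\ref{thm:forever} applies to the family of these patterns.
In particular, suppose that $\Phi_T$ maps the $2\rho$-neighborhood of some set of patterns into
its $\rho$-neighborhood, and take $\varepsilon\le\rho$. Once one of the patterns $u_n$ of that
theorem lies in the larger neighborhood, so do all later ones.
Stripes or spots that are stable in this sense persist indefinitely.

\subsection{Waves and reversed diffusion}
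In $\R^d$ with $d\le3$, consider the wave equation
\begin{align*}
\partial_t\bar x_1=\bar x_2-c,\qquad \partial_t\bar x_2=\Delta\bar x_1 .
\end{align*}
Let $\K$ be the closed unit ball of $W^{3,\infty}$ about the constant $(c,c)$, with $c$ large
enough to keep the solutions above $1$ on $[0,T]$. In $\K$, locally uniform convergence implies
local convergence in $C^2$. Kirchhoff's formula therefore gives (C1), and (C2) is clear.
A single diffusive RNCRN thus reproduces the propagation and interference of all these waves.

Next, let $\K$ consist of the patterns within distance $1$ of a large constant whose Fourier
transforms are supported in a fixed ball about the origin. On $\K$, the backward heat equation
$\partial_t\bar x=-\Delta\bar x$ is solved by convolution with a radial Schwartz kernel.
This target is admissible too. Species that all diffuse forward can therefore make a pattern
sharpen as though time were reversed.

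\subsection{Prescribed pictures}
Let $\Omega$ be a vessel with no symmetry other than the identity.
Fix a positive non-uniform pattern $w$, the picture, and a compact set $\K$ of positive
non-uniform patterns that contains $w$. A sufficiently small neighborhood of $\K$ contains no
uniform pattern. On this neighborhood, the target
\begin{align*}
\Phi_t[u]=(1-t)u+tw,\qquad 0\le t\le1,
\end{align*}
is admissible, since (C2) and (C3) impose nothing.
Theorem~\ref{thm:forever} gives a diffusive RNCRN such that
\begin{align*}
\|x(t)-w\|\le2\varepsilon\qquad\text{for all } t\ge1+2\varepsilon\text{ and all } u\in\K .
\end{align*}
Now let the initial pattern be random, with any given law under which it is almost surely positive
and non-uniform. By inner regularity, $\K$ can be chosen to have probability at least
$1-\varepsilon$. With that probability, the network grows the picture from noise and keeps it.
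It needs no imposed gradient or localized source, because the shape of the vessel supplies the
positional information.

\section{Discussion}\label{sec:discussion}
In physical dimensions, continuity, symmetry and the preservation of uniform states are the only
limits on what reaction and diffusion can approximate.
Unequal diffusion coefficients, immobile species and higher-order kinetics add nothing to what
bimolecular networks with equal coefficients can already do.

This does not conflict with Turing's analysis. With equal coefficients, an infinitesimal
perturbation of a uniform solution with wavenumber $k$ is damped by the factor $e^{-k^2t}$ relative
to a uniform perturbation. Our networks obey this law. The bound~\eqref{eq:goal} controls
concentrations, and not their derivatives with respect to the initial pattern.
Unequal coefficients are needed for a linear Turing instability, but they are not needed to
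reproduce its effects at any prescribed finite resolution.

The theorems assert existence. They give no bound on the number of species or on the rates, and
both may be very large. As in~\cite{dack}, the reactions are abstract and presuppose a supply of
fuel. Unequal diffusion may well allow much smaller networks, and it would be useful to quantify
this saving. We have not settled the dimensions four and five, or vessels with non-analytic walls.
Some condition on the wall is needed. In a rectangle, for example, a pattern that is constant in
the direction of one side stays so, although no symmetry of the rectangle requires it.

\appendix

\section{Appendix: Universal approximation theorem for diffusive RNCRNs}\label{app:universal}
We state the main theorem, prove two lemmas on fast reactions, and then prove the theorem.

\begin{theorem}[\textbf{Universal approximation of spatiotemporal dynamics}]\label{thm:main}
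Let $\Omega$ be a vessel, or $\R^d$ with $d\le3$. Let $\Phi$ be a target on a family $\K$, with
values in $I^N$, where $I=[a,b]$. The following are equivalent.
\begin{enumerate}
\item[\textbf{\emph{(i)}}] $\Phi$ is admissible.
\item[\textbf{\emph{(ii)}}] For every $\varepsilon>0$, there is a diffusive
\emph{RNCRN}~\eqref{eq:RNCRN} with the following property. Start the executive species from any
$u\in\K$, the other slow species from any patterns with values in $I$, and the perceptrons from
any patterns with values in $[0,b]$. Then the solutions exist on $[0,T]$, are uniformly bounded,
and satisfy~\eqref{eq:goal}.
\item[\textbf{\emph{(iii)}}] For every $\varepsilon>0$, there are a system~\eqref{eq:RD} and
uniform initial values of its auxiliary species, independent of $u$, such that the solutions with
$x(0)=u\in\K$ exist on $[0,T]$, are uniformly bounded, and satisfy~\eqref{eq:goal}.
\end{enumerate}
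\end{theorem}

\begin{lemma}[\textbf{Tracking}]\label{lem:track}
Let $\partial_ty=\Delta y+m(\tilde F-y)$ on $[t,t+h]$, where $m$ is a bounded function with
$m\ge\lambda>0$. Suppose that $\|\tilde F(t+\tau)-F(t+\tau)\|\le\eta_1$ and
$\|F(t+\tau)-P_\tau F(t)\|\le\eta_2$ for $0\le\tau\le h$. Then
\begin{align*}
\|y(t+h)-F(t+h)\|\le\eta_1+2\eta_2+e^{-\lambda h}\|y(t)-F(t)\| .
\end{align*}
\end{lemma}
\begin{proof}
The difference $E(\tau)=y(t+\tau)-P_\tau F(t)$ satisfies $\partial_\tau E=\Delta E+m(E_0-E)$, with
$|E_0|\le\eta_1+\eta_2$. Compare it with $\pm(\eta_1+\eta_2+e^{-\lambda\tau}\|E(0)\|)$.
\end{proof}

If $F$ ranges over a bounded set of functions that are uniformly equicontinuous in $(t,p)$, then
by (H1) we can take $\eta_2\to0$ as $h\to0$, uniformly over the set.
The next lemma carries the two-step argument of~\cite{dack} over to diffusing species;
compare also~\cite{genieys}.

\begin{lemma}[\textbf{Bimolecular kinetics}]\label{lem:chem}
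Let $R:\R^n\to\R^n$ be Lipschitz, let $J\subset(0,\infty)$ be a compact interval, and let
$T,\varepsilon,b>0$. There are a diffusive \emph{RNCRN} with $n$ slow species and a number
$B\ge b$ with the following property. Let $\bar z$ be any solution of
$\partial_t\bar z=\Delta\bar z+R(\bar z)$ on $[0,T]$ with values in $J^n$.
If $z(0)=\bar z(0)$ and $0\le y_j(0)\le B$, then the solution of~\eqref{eq:RNCRN} exists on
$[0,T]$, and satisfies $0\le y_j\le B$ and $\|z-\bar z\|\le\varepsilon$ there.
\end{lemma}
\begin{proof}
Let $J'\subset(0,\infty)$ be a compact interval with $J$ in its interior, and let $\delta>0$.
The function $\sigma(\xi)=(\xi+\sqrt{\xi^2+4})/2$ is continuous and is not a polynomial.
Hence linear combinations of the functions $\sigma(\theta+\omega\cdot z)$ are dense in
$C(J'^n)$~\cite[Theorem~3.1]{pinkus}. Applying this to $R_i(z)/z_i$, we choose weights such that
\begin{align*}
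\Big|z_i\sum_j\alpha_{i,j}\sigma(\xi_j)-R_i(z)\Big|\le\delta \quad\text{on } J'^n,
\qquad \xi_j=\theta_j+\sum_i\omega_{j,i}z_i .
\end{align*}
Let $\Xi$ bound all $|\xi_j|$ on $J'^n$, and put $B=\max(b,\sigma(\Xi))$.
The perceptron equations can be written as
\begin{align*}
\partial_ty_j=\Delta y_j+\frac{y_j+\sigma(-\xi_j)}{\mu}\,\big(\sigma(\xi_j)-y_j\big).
\end{align*}

Consider the solution for as long as $z$ stays in $J'^n$. By comparison, $0\le y_j\le B$.
So the reaction terms of the slow species, and their difference from $R(z)$, are bounded by a
constant $C$ that does not depend on $\mu$. Put $\delta'=\delta/(2C)$.
For $t\ge\delta'$, the functions $z$ and $\sigma(\xi_j)$ have a modulus of continuity that is
independent of $\mu$ and of the initial data. Apply Lemma~\ref{lem:track} with
$F=\tilde F=\sigma(\xi_j)$ and $\lambda=\sigma(-\Xi)/\mu$, taking first $h$ and then $\mu$ small.
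This makes $\|y_j-\sigma(\xi_j)\|$ as small as we wish for $t\ge2\delta'$.

The reaction terms of the slow species then differ from $R(z)$ by at most $2\delta$ for
$t\ge2\delta'$, and by at most $C$ before that time. Gronwall's inequality gives
$\|z-\bar z\|\le(2T+1)\delta e^{T\operatorname{Lip}R}$. For small $\delta$, this is less than
$\varepsilon$ and keeps $z$ away from the boundary of $J'^n$. The estimates thus hold up to
time $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (iii). Assume (iii). Since the solutions are uniformly bounded, we may take
$R$ to be globally Lipschitz. The solution is then the limit, uniformly in $(t,u,p)$, of the Picard
iterates of
\begin{align}
z_i(t)=P_{D_it}z_i(0)+\int_0^tP_{D_i(t-s)}R_i(z(s))\,\mathrm ds .
\label{eq:picard}
\end{align}
By (H1), every iterate has the properties (C1)--(C3). These properties pass to uniform limits,
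which proves (i). It remains to deduce (ii) from (i).

\medskip\noindent
\textbf{Step 1: Static approximation}.
By (H1), features are bounded and continuous on $\K\times\overline\Omega$, and they commute with
$\G$. Consider the compact space $\K\times\overline\Omega$ for a vessel, and $\K\times\{0\}$ for
$\R^d$. Fix $h\in(0,T]$. By Theorem~\ref{thm:separation}, (C2) and (C3), the function
$(u,p)\mapsto\Phi_h[u](p)$ agrees at any two points of this space that $\A_h$ does not separate.
By the Stone--Weierstrass theorem, its components are uniform limits of features of age $h$.
In $\R^d$, translation extends the approximation to all $p$.

Choose $t_*\in(0,T)$ such that $\|P_tu-\Phi_t[u]\|\le\varepsilon$ for $t\le t_*$ and $u\in\K$.
For each $h\in[t_*,T]$, choose polynomials in signals that approximate $\Phi_h$ to within
$\varepsilon/2$ at time $h$. By equicontinuity, the same polynomials approximate $\Phi_t$ to within
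$\varepsilon$ for $t$ near $h$. Take a finite cover of $[t_*,T]$ by such intervals, and a Lipschitz
partition of unity. We obtain signals $w=(w_1,\ldots,w_m)$, with start times
$s_1\le\cdots\le s_m<T$, and a readout $O$ such that
\begin{align}
\|O(t,w(t))-\Phi_t[u]\|\le\varepsilon\qquad\text{for } t\in[t_*,T],\ u\in\K .
\label{eq:readout}
\end{align}
Here $O(t,\cdot)$ depends only on the signals with $s_i<t$.

We include in the list all signals from which these are built. Thus $w_i(t)=P_tu_i$ for $i\le N$.
For $i>N$, we have $w_i(s_i)=Q_i(w(s_i))$, where $Q_i$ is a polynomial in the signals with
$s_l<s_i$. Redefine $s_1=\cdots=s_N$ to be a positive number smaller than $t_*$ and than all other
start times. Affine changes of scale commute with $P_t$, so we may assume that each $w_i$ with
$i>N$ takes values in the middle third of $I$. Truncate the values of $Q_i$ and of the components
of $O$ to $I$. This leaves the signals unchanged and preserves~\eqref{eq:readout}.
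Finally, put $O(t,\cdot)=O(t_*,\cdot)$ for $t<t_*$.

\medskip\noindent
\textbf{Step 2: Registers}. Consider the switched system
\begin{align}
\partial_tx&=\Delta x+\lambda\,\mathbf 1_{t>t_*}\,\big(O(t,r)-x\big),\nonumber\\
\partial_tr_i&=\Delta r_i+\lambda\,\mathbf 1_{t<s_i}\,\big(Q_i-r_i\big),\qquad i=1,\ldots,m,
\label{eq:switched}
\end{align}
where $Q_i$ stands for $x_i$ if $i\le N$, and for $Q_i(r)$ otherwise.
Let $x(0)=u\in\K$, and let $r(0)$ have values in $I^m$. By comparison, all components stay in $I$.
Up to time $t_*$ we have $x(t)=P_tu$, which is within $\varepsilon$ of $\Phi_t[u]$.

We claim that $\sup_{t\ge s_i}\|r_i(t)-w_i(t)\|\to0$ as $\lambda\to\infty$, uniformly in the
initial data. Both functions solve the heat equation after $s_i$, so it suffices to consider
$t=s_i$. We use induction on $i$, and apply Lemma~\ref{lem:track} on $[s_i-h,s_i]$.
For $i\le N$, take $F=\tilde F=P_tu_i$. For $i>N$, take $F=Q_i(w)$ and $\tilde F=Q_i(r)$, with $h$
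so small that every signal in $Q_i$ starts before $s_i-2h$. Then $\eta_1\to0$ as
$\lambda\to\infty$, by the induction hypothesis. Letting $\lambda\to\infty$ and then $h\to0$ proves
the claim.

For large $\lambda$, it follows that $\|O(t,r)-\Phi_t[u]\|\le2\varepsilon$ on $[t_*,T]$.
Apply Lemma~\ref{lem:track} to $x$, with $F=\Phi_t[u]$ and with $h$ so small that
$\eta_2\le\varepsilon/2$. For $t\le t_*+h$, we start from time $t_*$ and obtain an error of at most
$4\varepsilon$. For later $t$, we start from $t-h$ and obtain at most
$3\varepsilon+be^{-\lambda h}$. Fix $\lambda$ so large that
$\|x(t)-\Phi_t[u]\|\le4\varepsilon$ on $[0,T]$.

\medskip\noindent
\textbf{Step 3: Clock}.
Let $\eta>0$. Choose a Lipschitz function $k\ge1$ with $k=1$ on $[b+1,\infty)$ and
$\int_a^{b+1}\mathrm dc/k(c)\le\eta$. Add a species with $\partial_tc=\Delta c+k(c)$, started from
any pattern with values in $I$. Comparison with the uniform solutions that start from $a$ and from
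$b+1$ gives $a\le c\le b+1+t$, and $c\ge b+1+t-\eta$ for $t\ge\eta$. Hence
\begin{align*}
\vartheta(c)=\min\big(T,\max(0,c-b-1)\big)
\end{align*}
is within $\eta$ of $t$ at all points and all times in $[0,T]$.

In~\eqref{eq:switched}, replace each indicator by a linear ramp of width $\eta$, and then replace
$t$ by $\vartheta(c)$. The new system is autonomous and has Lipschitz kinetics on bounded sets, and
$x$ and $r$ still take values in $I$. Its reaction terms differ from those of~\eqref{eq:switched}
by at most $C\eta$ outside a set of times of measure $C\eta$, and by at most $C$ on that set,
with $C$ independent of $\eta$. Apply Gronwall's inequality with the Lipschitz constant
of~\eqref{eq:switched} in $(x,r)$. For small $\eta$, the function $x$ changes by at most
$\varepsilon$.

\medskip\noindent
\textbf{Step 4: Perceptrons}.
Put $z=(x,r,c)$ and $J=[a,b+1+T]$. Extend the kinetics from $J^n$ to a Lipschitz map on $\R^n$, and
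apply Lemma~\ref{lem:chem}. This gives (ii) with $6\varepsilon$ in place of $\varepsilon$.
\end{proof}

\noindent\textbf{Remark}.
Registers that a clock switches between following and holding a value are a standard device in
analog computation~\cite{branicky,cotler}. Here a held value keeps diffusing, and this diffusion
performs the spatial part of the computation.

\section{Appendix: Features determine the pattern}\label{app:separation}
This appendix is independent of Appendix~\ref{app:universal}.

\begin{theorem}[\textbf{Separation}]\label{thm:separation}
Let $\Omega$ be a vessel, or $\R^d$ with $d\le3$. Let $u,v$ be patterns, let
$p_0,q_0\in\overline\Omega$, and let $h>0$. Suppose that $f[u](p_0)=f[v](q_0)$ for all $f\in\A_h$.
Then either $u$ and $v$ are the same uniform pattern, or there is $g\in\G$ with $gp_0=q_0$ and
$u=v\circ g$.
\end{theorem}

Let $X$ be the disjoint union of two copies of $\Omega$, one carrying $u$ and the other carrying
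$v$. Define $\overline X$ likewise from $\overline\Omega$. We regard features as functions on
$\overline X$, and let $P_t$ act on each copy. Write $\xi\sim_t\xi'$ if all features of age $t$
agree at $\xi$ and $\xi'$. Fix $s\in(0,h)$.

The proof has four parts. Lemma~\ref{lem:measure} passes from one age to an earlier one.
Lemma~\ref{lem:closure} shows that features determine certain differential expressions, by a
space--time form of the $\Gamma$-calculus~\cite{bgl}. Lemma~\ref{lem:rigid} deduces a local
congruence, and Lemma~\ref{lem:wall} makes it global. Algebras of polynomials that are closed under
the Laplacian are related to equidistant foliations in~\cite{mendes}. The local picture here is
similar, although the Laplacian itself is not available to us as an operation.

\begin{lemma}\label{lem:measure}
Let $\xi\sim_t\xi'$ in $\overline X$, and let $0<t'<t$. Let $m_\xi$ and $m_{\xi'}$ be the
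probability measures on $X$ given by the kernel of $P_{t-t'}$ at $\xi$ and $\xi'$.
Let $E,E'\subset X$ be Borel sets, and suppose that $E'$ contains every point of $X$ that is
$\sim_{t'}$-equivalent to a point of $E$. Then $m_\xi(E)\le m_{\xi'}(E')$.
Consequently, if a bounded Borel function $f$ on $X$ is constant on $\sim_{t'}$-classes, then
$P_{t-t'}f$ is constant on $\sim_t$-classes.
\end{lemma}
\begin{proof}
Choose a sequence in $\A_{t'}$ that is dense for locally uniform convergence on $X$.
It defines a continuous map $\pi:X\to\R^{\mathbb N}$, with bounded coordinates, whose fibers are
the $\sim_{t'}$-classes. For every polynomial $Q$, the function $P_{t-t'}Q(\pi)$ is a feature of age
$t$. So the images of $m_\xi$ and $m_{\xi'}$ under $\pi$ have the same moments, and are equal.
For compact $E_0\subset E$, it follows that
\begin{align*}
m_\xi(E_0)\le m_\xi(\pi^{-1}\pi E_0)=m_{\xi'}(\pi^{-1}\pi E_0)\le m_{\xi'}(E').
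\end{align*}
Inner regularity gives the first claim. For the second, take $E=E'=\{f>c\}$ and exchange the roles
of $\xi$ and $\xi'$.
\end{proof}

Write $\nabla^2f$ for the Hessian, and put
\begin{align*}
\Gamma(f,f')=\nabla f\cdot\nabla f',\qquad S_2(f)=\tr\big[(\nabla^2f)^2\big],\qquad
S_3(f)=\tr\big[(\nabla^2f)^3\big].
\end{align*}
Also put $H(f;f',f'')=\nabla^2f(\nabla f',\nabla f'')$. This can be expressed through $\Gamma$:
\begin{align}
2H(f;f',f'')=\Gamma(f',\Gamma(f,f''))+\Gamma(f'',\Gamma(f,f'))-\Gamma(f,\Gamma(f',f'')).
\label{eq:hessian}
\end{align}

\begin{lemma}\label{lem:closure}
There is an algebra $\B\supset\A_s$ of real-analytic functions on $X$ that is closed under
$\Gamma$, $S_2$ and $S_3$, and whose members are constant on $\sim_s$-classes.
\end{lemma}
\begin{proof}
Put $L=\Delta-\partial_t$. This operator commutes with spatial derivatives, annihilates signals,
and satisfies
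\begin{align}
L(ff')=fLf'+f'Lf+2\Gamma(f,f').
\label{eq:leibniz}
\end{align}
Consider functions $f(t,\xi)$ defined for $\xi\in X$ and for $t$ in some interval $(s-\eta,s]$.
Let $\mathcal E$ be the smallest algebra of such functions that contains the constants and the
signals that start before $s$, and is closed under $L$. By~\eqref{eq:leibniz}, its members are
polynomials in signals and their spatial derivatives. They are therefore analytic in $\xi$ and,
for small $\eta$, bounded together with their derivatives.

We claim that $f(t,\cdot)$ is constant on $\sim_t$-classes for each $f\in\mathcal E$.
This holds for signals, and it is preserved by sums and products. It is also preserved by $L$.
Indeed, by (H3),
\begin{align*}
Lf(t)=\lim_{\tau\to0}\frac{P_\tau f(t-\tau)-f(t)}{\tau}
\end{align*}
pointwise on $X$, and Lemma~\ref{lem:measure} applies to $P_\tau f(t-\tau)$.

By~\eqref{eq:leibniz} and~\eqref{eq:hessian}, $\mathcal E$ is closed under $\Gamma$ and $H$.
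Now use subscripts for spatial derivatives, with summation over repeated indices.
Applying~\eqref{eq:leibniz} to $f_if_i$ and to $f_{ij}f_if_j$ gives
\begin{align*}
L\Gamma(f,f)&=2\Gamma(f,Lf)+2S_2(f),\\
LH(f;f,f)&=H(Lf;f,f)+2H(f;Lf,f)+4f_{ijk}f_{ik}f_j+2S_3(f).
\end{align*}
Since $2f_{ijk}f_{ik}f_j=\Gamma(f,S_2(f))$, the algebra $\mathcal E$ is closed under $S_2$ and
$S_3$. Take $\B=\{f(s,\cdot):f\in\mathcal E\}$.
\end{proof}

The \emph{rank} of $\xi\in X$ is the dimension of the span of the vectors $\nabla f(\xi)$,
$f\in\B$. Call $\xi$ \emph{regular} if its rank is the largest that occurs in its copy of $\Omega$.
The irregular points have measure zero, since in each copy they lie in the zero set of an analytic
Gram determinant that is not identically zero. The next lemma is the only place where we need
$d\le3$.

\begin{lemma}[\textbf{Local congruence}]\label{lem:rigid}
Let $\xi\sim_s\xi'$ be regular points. Then there is a Euclidean isometry $g$ with $g\xi=\xi'$ such
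that $f=f\circ g$ near $\xi$ for every $f\in\B$.
\end{lemma}
\begin{proof}
All Gram matrices $\Gamma(f_i,f_j)$ agree at $\xi$ and $\xi'$, so the two points have the same rank
$k$. If $k=0$, the members of $\B$ are constant near both points, and a translation will do.
Otherwise, choose $\phi=(\phi_1,\ldots,\phi_k)$ in $\B$ with independent gradients at $\xi$, and
hence at $\xi'$. Choose neighborhoods $U$ of $\xi$ and $U'$ of $\xi'$ in which $\phi$ is, in analytic
coordinates, the projection of a product of balls onto one and the same ball $V\subset\R^k$.
Call a function on the disjoint union $U\sqcup U'$ \emph{basic} if it is a function of $\phi$ alone,
the same function on both parts.

\emph{Every $f\in\B$ is basic.} By regularity, $\nabla f$ lies in the span of the $\nabla\phi_i$.
So $f=F(\phi)$ on $U$ and $f=F'(\phi)$ on $U'$, with $F$ and $F'$ analytic on $V$. Solve
\begin{align*}
\Gamma(f,\phi_j)=\sum_i\partial_iF(\phi)\,\Gamma(\phi_i,\phi_j)
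\end{align*}
by Cramer's rule, and iterate. Every derivative of $F$, evaluated at $\phi$, is then a member of
$\B$ divided by a power of $\det\Gamma(\phi_i,\phi_j)$. The same expressions give the derivatives
of $F'$. So $F$ and $F'$ have the same Taylor series at $\phi(\xi)=\phi(\xi')$, and $F=F'$.

It remains to find an isometry $g$ with $g\xi=\xi'$ and $\phi=\phi\circ g$ near $\xi$.
Call the span of the $\nabla\phi_i$ \emph{horizontal}. Given $\beta\in V$ and $\ell\in\R^k$, there
is a quadratic polynomial $f=Q(\phi)\in\B$ such that, on the whole level set $\{\phi=\beta\}$ in
$U\sqcup U'$,
\begin{align}
\nabla f=\sum_i\ell_i\nabla\phi_i,\qquad
\nabla^2f(Y,Y')=0\quad\text{for all horizontal } Y,Y'.
\label{eq:probe}
\end{align}
To see this, take $\nabla Q(\beta)=\ell$. On the level set,
\begin{align*}
H(f;\phi_j,\phi_{j'})=\sum_i\ell_iH(\phi_i;\phi_j,\phi_{j'})
+\sum_{i,i'}\partial_i\partial_{i'}Q\;\Gamma(\phi_i,\phi_j)\,\Gamma(\phi_{i'},\phi_{j'}).
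\end{align*}
The coefficients are basic and the Gram matrix is invertible, so the Hessian of $Q$ can be chosen
to make this vanish. There are now three cases.

\medskip\noindent
\textbf{Case $k=d$}. The map $\phi$ is a chart on both $U$ and $U'$. In these charts, the inverse
metric $\Gamma(\phi_i,\phi_j)$ is the same. So $(\phi|_{U'})^{-1}\circ\phi|_U$ is a Riemannian
isometry between connected open subsets of $\R^d$, and is the restriction of a Euclidean isometry.

\medskip\noindent
\textbf{Case $k=1<d$}. Take $f$ as in~\eqref{eq:probe}, with $\beta=\phi(\xi)$ and
$\ell=1/|\nabla\phi(\xi)|$. Since $\Gamma(f,f)$ is basic, $\nabla^2f(\nabla f,Y)=0$ for $Y$ tangent
to the level set. The eigenvalues of $\nabla^2f$ on the level set are therefore $0$ and the
principal curvatures $\kappa_i$ with respect to the unit normal $\nabla f$.
So $S_2=\sum\kappa_i^2$ and $S_3=\sum\kappa_i^3$ each take a single value on the level set in
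$U\sqcup U'$.

If $d=2$, the two level curves have the same constant curvature. If $d=3$, these two equations
have finitely many solutions $(\kappa_1,\kappa_2)$, so by continuity each level surface has constant
principal curvatures. A connected surface in $\R^3$ with constant principal curvatures is part of a
plane, a circular cylinder or a sphere~\cite{cecil}. These cases are distinguished by $S_2=0$,
$S_3^2=S_2^3>0$ and $2S_3^2=S_2^3>0$, respectively, and the nonzero curvature is $S_3/S_2$.
In both dimensions, then, an isometry $g$ takes $\xi$ to $\xi'$ and locally takes one level set,
with its normal, to the other.

The function $|\nabla\phi|$ is basic. Hence the gradient lines of $\phi$ are straight, and along
them $\phi$ solves the same first-order equation in arclength on both sides.
Thus $\phi=\phi\circ g$ near $\xi$.

\medskip\noindent
\textbf{Case $k=2$, $d=3$}. Let $e$ be the unit vector in the direction of
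$\nabla\phi_1\times\nabla\phi_2$. For $f\in\B$ we have $\nabla f\cdot e=0$, and so
\begin{align}
\nabla^2f(Y,e)=-\nabla f\cdot\nabla_Ye\qquad\text{for all vectors } Y.
\label{eq:mixed}
\end{align}
Differentiating the basic function $\Gamma(\phi_i,\phi_j)$ along $e$ gives
$\nabla^2\phi_i(\nabla\phi_j,e)+\nabla^2\phi_j(\nabla\phi_i,e)=0$.
By~\eqref{eq:mixed}, the map $Y\mapsto\nabla_Ye$ is skew on the horizontal plane.
So $\nabla_Ye=\chi\,e\times Y$ for horizontal $Y$, with an analytic function $\chi$.

Take $f$ as in~\eqref{eq:probe}, and put $c=\nabla^2f(e,e)$. On the level set, the Hessian of $f$
has a zero horizontal block and a mixed block of length $|\chi||\nabla f|$. Therefore
\begin{align*}
S_2(f)=c^2+2\chi^2|\nabla f|^2,\qquad S_3(f)=c^3+3c\chi^2|\nabla f|^2 .
\end{align*}
It follows that $2S_3=3cS_2-c^3$ and $c^2\le S_2$. The function $c\mapsto3cS_2-c^3$ is injective on
$[-\sqrt{S_2},\sqrt{S_2}]$. So $S_2$ and $S_3$ determine $c$, and then $\chi^2$ if $\ell\ne0$.
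By~\eqref{eq:mixed}, $c$ depends only on $\nabla f$. Letting $\beta$ and $\ell$ vary, we conclude
that $\chi^2$ and the functions $\nabla^2\phi_i(e,e)$ are basic.

The level sets in $U$ and in $U'$ are connected. So on each of $U$ and $U'$, $\chi$ is an analytic
function of $\phi$. These two functions on $V$ have the same square, so they are equal or opposite.
Replacing $U'$ by its mirror image reverses the sign of $\chi$ and leaves the other basic functions
unchanged. We may therefore assume that $\chi$ is basic. Then so is
\begin{align*}
\nabla^2\phi_i(\nabla\phi_j,e)=\chi\,e\cdot(\nabla\phi_i\times\nabla\phi_j),
\end{align*}
because the triple product is $0$ or $\pm(\det\Gamma(\phi_i,\phi_j))^{1/2}$.

We have shown that all entries of $\nabla^2\phi_i$ in the basis $\nabla\phi_1,\nabla\phi_2,e$ are
basic. Hence $\nabla^2\phi=\mathcal H(\phi,\nabla\phi)$, with one smooth function $\mathcal H$ on
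both $U$ and $U'$. The Gram matrices agree, so some orientation-preserving isometry $g$ takes $\xi$
to $\xi'$ and matches the two gradients there. Along each ray from $\xi$, the pairs
$(\phi,\nabla\phi)$ and $(\phi\circ g,\nabla(\phi\circ g))$ solve the same ordinary differential
equation with the same initial value. So they coincide near $\xi$.
\end{proof}

In a vessel, the isometry just found might carry part of the wall into the interior.
The next lemma excludes this.

\begin{lemma}[\textbf{Global congruence}]\label{lem:wall}
Let $w,w'$ be patterns, with $w'$ non-uniform. Let $g$ be a Euclidean isometry, and let $p$ and $gp$
lie in $\Omega$. If $f[w]=f[w']\circ g$ near $p$ for all $f\in\A_s$, then $g\in\G$ and
$w=w'\circ g$.
\end{lemma}
\begin{proof}
By analyticity, $f[w]=f[w']\circ g$ on the component $W$ of $\Omega\cap g^{-1}\Omega$ that contains
$p$. Suppose first that $W=\Omega$, as is always the case in $\R^d$. Then $g\Omega\subset\Omega$.
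For a vessel, the two sets have equal volume and smooth boundaries, so $g\Omega=\Omega$.
Thus $g\in\G$ and $P_sw=P_s(w'\circ g)$, and injectivity of $P_s$ finishes the proof.

Now suppose that $W\ne\Omega$. Then $\partial W$ contains a point of $\Omega$, and this point lies
on $g^{-1}\partial\Omega$. Near it, $W$ is bounded by an open piece $\Sigma\subset\Omega$ of
$g^{-1}\partial\Omega$. Call a smooth function $F$ \emph{reflecting} on a hypersurface if
$\partial_\nu\Delta^jF=0$ there for all $j\ge0$.

If $f$ is the value at time $s$ of a signal, then $f[w']$ is reflecting on the wall by (H2), and so
$f[w]$ is reflecting on $\Sigma$. A general $f\in\A_s$ is a polynomial in signals. Let $f(t)$ be the
same polynomial at time $t$. For small $\tau>0$, the feature $P_\tau f(s-\tau)$ is the value at time
$s$ of a signal. By (H3), it converges to $f$ with all derivatives near each point of $\Sigma$,
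because $\Sigma$ lies in the interior. Hence $f[w]$ is reflecting on $\Sigma$, and $f[w']$ is
reflecting on $g\Sigma$, for \emph{every} $f\in\A_s$.

By analyticity, each $f[w']$ is then reflecting on a whole component of the wall.
This component is compact. Near its point farthest from the origin, it has a connected open piece
$\Sigma_1$ on which the second fundamental form $\mathrm{II}$ is definite.

Let $F=f[w']$. Both $F$ and $F^2$ are reflecting, so on $\Sigma_1$
\begin{align*}
0=\partial_\nu\Delta(F^2)=2\partial_\nu|\nabla F|^2=4\nabla^2F(\nabla F,\nu)
=\pm4\,\mathrm{II}(\nabla F,\nabla F).
\end{align*}
The last equality comes from differentiating $\nabla F\cdot\nu=0$ along the tangent vector
$\nabla F$. Therefore $\nabla F=0$ on $\Sigma_1$. After subtracting a constant, $F=0$ there too.

Suppose that $F$ is not identically zero. Let $\varrho$ be the distance to the wall.
Since $F$ is analytic up to the wall, for some $j\ge2$ we have
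\begin{align*}
F=A\frac{\varrho^j}{j!}+B\frac{\varrho^{j+1}}{(j+1)!}+O(\varrho^{j+2}),
\end{align*}
where $A$ and $B$ are functions on $\Sigma_1$ and $A\not\equiv0$. In these coordinates, $\Delta$
is the sum of $\partial_\varrho^2+(\Delta\varrho)\partial_\varrho$ and a tangential operator.
The value $\kappa$ of $\Delta\varrho$ on $\Sigma_1$ is $\pm\tr\mathrm{II}$, which is nowhere zero.
Applying $\Delta$ changes the data $(j,A,B)$ of the expansion to $(j-2,A,B+\kappa A)$.

If $j=2l+1$, then $\partial_\varrho\Delta^lF=A$ on $\Sigma_1$, which is impossible for a reflecting
function. So $j=2l$ with $l\ge1$, and $\partial_\varrho\Delta^lF=0$ gives $B/A=-l\kappa$ wherever
$A\ne0$. The function $F^2$ is also reflecting, and it vanishes to order $4l$. By the same
argument, its corresponding ratio is $-2l\kappa$. But squaring the expansion of $F$ shows that this
ratio is
\begin{align*}
\frac{2(4l+1)}{2l+1}\cdot\frac BA=-2l\kappa\,\frac{4l+1}{2l+1}\ne-2l\kappa .
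\end{align*}
Hence every $f[w']$ is constant. In particular, $P_sw'$ is uniform, and so is $w'$.
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
Suppose that $u$ is uniform, with value $c$. The feature
$w\mapsto P_{h-s}\sum_i(P_sw_i-c_i)^2$ vanishes for $u$ at $p_0$, and hence for $v$ at $q_0$.
Positivity of the kernel gives $P_sv=c$, so $v=c$. The same argument applies if $v$ is uniform.
We may thus assume that neither pattern is uniform.

Write the points of $\overline X$ as pairs $(w,p)$, where $w$ is $u$ or $v$. Call $(w,p)$ and
$(w',q)$ \emph{congruent} if $gp=q$ and $w=w'\circ g$ for some $g\in\G$.
By Lemmas~\ref{lem:rigid} and~\ref{lem:wall}, regular points that are $\sim_s$-equivalent are
congruent. Put $\xi=(u,p_0)$ and $\xi'=(v,q_0)$, so that $\xi\sim_h\xi'$.

Let $E\subset X$ be a Borel set that is invariant under congruence, and let $Z$ be the null set of
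irregular points. Lemma~\ref{lem:measure}, with $t=h$ and $t'=s$, gives
\begin{align*}
m_\xi(E)=m_\xi(E\setminus Z)\le m_{\xi'}(E\cup Z)=m_{\xi'}(E).
\end{align*}
By symmetry, equality holds. So $P_{h-s}\psi(\xi)=P_{h-s}\psi(\xi')$ for every bounded continuous
function $\psi$ that is invariant under congruence.

If $\psi$ is invariant, then so is $P_t\psi$. Hence $P_t\psi(\xi)=P_t\psi(\xi')$ for all
$t\ge h-s$, and by analyticity for all $t>0$. Letting $t\to0$ gives $\psi(\xi)=\psi(\xi')$.
The congruence class $\mathcal C$ of $\xi$ is closed, because isometries that move a given point by
a bounded distance form a relatively compact set. Take $\psi=\min(1,\dist(\cdot,\mathcal C))$, where
the two copies are infinitely far apart. This function is invariant, so $\xi'\in\mathcal C$.
\end{proof}

\section{Appendix: Unbounded time}\label{app:forever}
Here distances between patterns are measured in the supremum norm.

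\begin{theorem}[\textbf{Sustained approximation}]\label{thm:forever}
Let $\Omega$ be a vessel, or $\R^d$ with $d\le3$. Let $\K$ be a family, and let $\mathbb U$ be the
set of patterns within distance $\delta>0$ of $\K$. Suppose that $\Phi_t[u]$ is defined for
$t\in[0,T]$ and $u\in\mathbb U$, with values in a compact subset of $(0,\infty)^N$.
Suppose also that it is an admissible target on every family contained in $\mathbb U$, and that
$\Phi_T[\mathbb U]\subset\K$.

Then, for every $\varepsilon>0$, there are a diffusive \emph{RNCRN}, uniform initial values of its
auxiliary species, and times $t_n$ with $0\le t_0\le\varepsilon$ and
$T\le t_{n+1}-t_n\le T+\varepsilon$, such that the following holds.
For every $u\in\K$, the solution with $x(0)=u$ exists and is bounded for all time, and there are
patterns $u_n\in\mathbb U$ with
\begin{align*}
\|u_0-u\|\le\varepsilon,\qquad \|u_{n+1}-\Phi_T[u_n]\|\le\varepsilon,\qquad
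\|x(t_n+t)-\Phi_{\min(t,T)}[u_n]\|\le\varepsilon
\end{align*}
for all $n\ge0$ and $0\le t\le t_{n+1}-t_n$.
\end{theorem}

\begin{proof}
\textbf{One cycle}.
Let $\eta=\min(\delta,\varepsilon)/2$. Choose $s\in(0,\varepsilon/2)$ such that
$\|P_tf-f\|\le\eta$ for $f\in\K$ and $t\le2s$. Let $\K'$ be the closure, under locally uniform
convergence, of the set of patterns $P_sf$ with $\dist(f,\K)\le\eta$. By (H1), this is a family.
By compactness of $\K$, it lies within distance $2\eta$ of $\K$, and hence in $\mathbb U$.

Choose an interval $I\subset(0,\infty)$ with all values of the components of $\Phi$ in its interior.
Apply Steps~1 and~2 of the proof of Theorem~\ref{thm:main} to $\Phi$ on $\K'$.
We obtain a switched system with error at most $\eta/2$, whose registers at time $T$ take values in
a fixed compact subset of the interior of $I$. Precede it by a pause of length $s$, during which
all reaction terms vanish, and repeat the whole with period $\ell=T+s$.

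Call a state \emph{ready} if $\dist(x,\K)\le\eta$ and all registers take values in $I$.
Start the periodic system from a ready state, and put $u_*=P_sx(0)\in\K'$. Then
\begin{align}
\|x(s+t)-\Phi_t[u_*]\|\le\eta/2\qquad\text{for } 0\le t\le T .
\label{eq:cycle}
\end{align}
The reaction terms are bounded, so the solutions are equicontinuous near time $\ell$.
We can therefore choose a positive $\eta'<\min(s,t_*)$, with $t_*$ from Step~1, such that for
$|t-\ell|\le\eta'$ the registers stay a fixed distance inside $I$ and
\begin{align}
\|x(t)-\Phi_T[u_*]\|\le3\eta/4 .
\label{eq:ready}
\end{align}
On $[\ell,\ell+s+\eta']$, the executive species diffuse freely. Since $\Phi_T[u_*]\in\K$, they stay
within $3\eta/2$ of $\Phi_T[u_*]$ on this interval.

\medskip\noindent
\textbf{A periodic clock}.
Add two slow species. Let $(\rho,\varphi)$ be polar coordinates about $(3,3)$ in their plane of
concentrations. For $|\rho-1|\le1/2$, let their kinetics be $\dot\rho=1-\rho$ and
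$\dot\varphi=2\pi/\ell$. From a uniform state with $\varphi=0$ and $|\rho-1|\le1/4$, the quantity
$\ell\varphi/(2\pi)$ equals the elapsed time modulo $\ell$.

Replace the switches by narrow ramps supported in their time windows, and replace time by
$\ell\varphi/(2\pi)$. As in Step~3, this gives autonomous Lipschitz kinetics, and changes the
solutions on $[0,2\ell]$ as little as we wish. Extend these kinetics to a Lipschitz map on the whole
space, and apply Lemma~\ref{lem:chem} on $[0,2\ell]$. The kinetics of the clock involve no other
species. So in the proof of that lemma we can give the clock its own perceptrons, with all weights
to and from the other species equal to zero. Started uniformly, the clock and its perceptrons stay
uniform and do not depend on $u$.

\medskip\noindent
\textbf{Induction}.
Suppose that at a time $\tau_n$ the state is ready, the clock has $\varphi=0$ and
$|\rho-1|\le1/4$, and the perceptrons lie in $[0,B]$. We can arrange this at $\tau_0=0$ with uniform
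auxiliary species. Let $\tau_{n+1}$ be the time at which the clock first completes its next turn.
Put $t_n=\tau_n+s$ and $u_n=P_sx(\tau_n)$.

Fix the tolerances of the last two approximations small enough, independently of $n$, and with sum
at most $\eta/4$. Then $|\tau_{n+1}-\tau_n-\ell|\le\eta'$. At time $\tau_{n+1}$, we again have
$|\rho-1|\le1/4$, since the ideal clock contracts $\rho-1$. The registers lie in $I$, the
perceptrons lie in $[0,B]$, and $\|x(\tau_{n+1})-\Phi_T[u_n]\|\le\eta$ by~\eqref{eq:ready}.
So the state is ready again, and the induction continues.

The last bound gives $\|u_{n+1}-\Phi_T[u_n]\|\le2\eta$, and we also have $\|u_0-u\|\le\eta$.
The estimate for $x(t_n+t)$ follows from~\eqref{eq:cycle} when $t\le T$, and from the bound on
$[\ell,\ell+s+\eta']$ when $t>T$.
\end{proof}

\section{Appendix: Failure in six dimensions}\label{app:six}
The counterexample is built on a classical isoparametric quartic, due to Cartan;
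see~\cite{cecil}. We verify the properties that we need.

\begin{theorem}[\textbf{An obstruction beyond symmetry}]\label{thm:six}
Let $\Omega=\R^d$ with $d\ge6$, and let $N=T=1$. There is an admissible target for which no
system as in Theorem~\emph{\ref{thm:main}(iii)} achieves~\eqref{eq:goal} with $\varepsilon<1/2$,
whatever its kinetics and diffusion coefficients.
\end{theorem}

\begin{proof}
First let $d=6$, and identify $\R^6$ with $\mathbb C^3$. Put
\begin{align*}
\rho=|\zeta|^2,\qquad q=\zeta_1^2+\zeta_2^2+\zeta_3^2,\qquad F=\rho^2-2|q|^2 .
\end{align*}
Each of the maps $(\rho,\pm F)$ has image $\Lambda=\{(\rho,F):\rho\ge0,\ |F|\le\rho^2\}$.
From $\Delta|q|^2=16\rho$, $|\nabla|q|^2|^2=16\rho|q|^2$ and homogeneity, we find
\begin{align*}
\Delta\rho=12,\quad|\nabla\rho|^2=4\rho,\quad\nabla\rho\cdot\nabla F=8F,\quad
\Delta F=0,\quad|\nabla F|^2=16\rho^3 .
\end{align*}
These relations are unchanged when $F$ is replaced by $-F$. So for every polynomial $Q$ there is a
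polynomial $Q'$ with $\Delta[Q(\rho,\pm F)]=Q'(\rho,\pm F)$ for both signs. The same is true with
$P_t$ in place of $\Delta$, since the exponential series terminates on polynomials.

\medskip\noindent
\textbf{Diffusion does not detect the sign}.
For $\kappa>0$ and $\gamma=1+4\kappa t$, completing the square gives
\begin{align*}
P_t(e^{-\kappa\rho}f)(\zeta)=\gamma^{-3}e^{-\kappa\rho/\gamma}\,(P_{t/\gamma}f)(\zeta/\gamma).
\end{align*}
By the Stone--Weierstrass theorem, the constants and the functions $e^{-\kappa\rho}Q(\rho,F)$ span a
dense subspace of the continuous functions on $\Lambda$ that have a limit at infinity.
Consider the pairs $(\varphi(\rho,F),\varphi(\rho,-F))$, where $\varphi$ is such a continuous
function. By the two facts above and density, $P_t$ preserves this class of pairs.
Continuous pointwise operations and uniform limits preserve it too. Now let
\begin{align*}
u=2+e^{-\rho}F,\qquad v=2-e^{-\rho}F ,
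\end{align*}
which take values in $[1,3]$. By the iteration~\eqref{eq:picard}, the solutions started from $u$ and
from $v$, with the same uniform auxiliary species, form such a pair in every component and at every
time. Since $F(0)=0$, they agree at the origin.

\medskip\noindent
\textbf{The two patterns are not congruent}.
Suppose that $v=u\circ g$ with $g\in O(6)$. Then $F\circ g=-F$. On the real subspace
$\R^3\subset\mathbb C^3$ we have $F=-\rho^2$, so $q=0$ on $g\R^3$. By polarization, the complex
bilinear form of $q$ vanishes on the complex span of $g\R^3$, which has complex dimension at least
two. A nondegenerate form on $\mathbb C^3$ has no such subspace.

If $d>6$, extend $u$ and $v$ to be constant in the remaining coordinates. The solutions still agree
at the origin. An orthogonal map with $v=u\circ g$ would preserve the directions of constancy, and
hence their orthogonal complement $\R^6$. So again there is none.

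\medskip\noindent
\textbf{The target}.
Let $\K$ be the smallest family that contains $u$ and $v$. Their $O(d)$-orbits are disjoint compact
subsets of $\K$. By Urysohn's lemma and averaging, there is a continuous $O(d)$-invariant function
$\psi:\K\to[0,1]$ with $\psi(u)=0$ and $\psi(v)=1$. The target
\begin{align*}
\Phi_t[w](p)=w(p)+t\,\psi\big(w(\cdot+p)\big)
\end{align*}
is admissible, and $\Phi_1[v](0)-\Phi_1[u](0)=1$. Every reaction--diffusion system gives the same
value at the origin in the two cases, so its error is at least $1/2$ in one of them.
\end{proof}

\end{document}
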